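\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Random banded Toeplitz matrices and parity]{The condition number of a random banded Toeplitz matrix: a parity argument and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $n\times n$ Toeplitz matrix with $r$ diagonals below the main diagonal and $s$ above it, whose values are iid real random variables with mean zero, variance one and finite fourth moment. A theorem of Manrique asserts that, for large $m=r+s$ and with probability bounded away from zero, the condition number stays bounded as $n\to\infty$ if $r=s$ and grows exponentially if $r\neq s$. We give a short proof of the second assertion, with its explicit bounds, based on the parity of the winding number of the symbol. The proof gives probability at least $1/2-\OO(1/\log m)$, and it applies to $r=s$ as well. The first assertion is false: for Gaussian entries the probability in question tends to zero. We prove that its bounds do hold, outside an event of probability $\OO(1/\log m)$, whenever the winding number vanishes. We also give a short proof that about half of the zeros of the symbol lie in the unit disk, which yields exponential growth with probability tending to one when $|r-s|\geq 2m^{9/10}$.
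\end{abstract}
\maketitle

\section{Introduction}

Banded Toeplitz matrices represent linear difference equations with constant coefficients, and their conditioning determines how accurately such equations can be solved. For an $n\times n$ matrix $A$ with singular values $\sigma_1\geq\dots\geq\sigma_n\geq0$ we have $\|A\|=\sigma_1$ and $\|A^{-1}\|=1/\sigma_n$, where the latter is read as $+\infty$ if $A$ is singular. The \emph{condition number} is $\kappa(A):=\sigma_1/\sigma_n$.

Let $r,s\geq0$ be integers, let $m:=r+s$, and let $\xi_0,\dots,\xi_m$ be real random variables. With $\xi_l:=0$ for all other $l$, we consider the matrices and the operator on $\ell^2$
\[
T_n:=(\xi_{r+k-j})_{j,k=0}^{n-1},\qquad T:=(\xi_{r+k-j})_{j,k=0}^{\infty}.
\]
Their \emph{symbol} is
\[
P(z):=z^{-r}G(z),\qquad G(z):=\sum_{j=0}^m\xi_jz^j .
\]
Let $\nu$ be the number of zeros of $G$ in the open unit disk $\D$, counted with multiplicity ($\nu:=0$ if $G\equiv0$). If $G$ does not vanish on the unit circle $\T$, then $P$ has winding number $\nu-r$. In that case the classical theory \cite{BG} shows that $\kappa(T_n)$ has a finite limit if $\nu=r$ and grows exponentially otherwise. For random coefficients one therefore needs to keep the zeros of $G$ away from $\T$ and to estimate $\Pr(\nu=r)$.

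The first problem was treated by Konyagin and Schlag \cite{KS} and by Barrera and Manrique \cite{BM}; limit laws were found in \cite{CN,CNYZ,MS}. On the second, Yakir \cite{Y} proved that $|\nu-m/2|<m^{9/10}$ with high probability for random signs. Kawada \cite{K} has recently shown that the variance of $\nu$ is of order $m$ for several classes of coefficients, and that $\nu$ is asymptotically normal in the Gaussian case.

The closest work to ours is that of Manrique \cite{M}. For iid coefficients with mean zero, variance one and finite fourth moment, subject to three anti-concentration conditions, Theorem~2.1 of \cite{M} makes two assertions.\footnote{In (A), the paper \cite{M} prints $\|T^{-1}\|$ where $\|T^{-1}\|^{-1}$ is meant. Our counterexample applies to both readings.}
\begin{itemize}
\item[(A)] If $r=s$, then with probability at least $1-c_3-\OO((\log m)^{-1/2})$,
\begin{align*}
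\lim_{n\to\infty}\sigma_n(T_n)&=\|T^{-1}\|^{-1}\geq c_1[m^2(\log m)^3]^{-m},\\
\lim_{n\to\infty}\sigma_1(T_n)&=\|T\|\leq c_2m^{1/2}\log m .
\end{align*}
\item[(B)] If $r\neq s$, then with probability at least $1-c_5-\OO((\log m)^{-1/2})$,
\[
\|T_n^{-1}\|\geq c_4[2m^3(\log m)^4]^{-m}e^{\alpha_mn},\qquad
\alpha_m:=\log\Big(1+\frac1{2m^2(\log m)^3}\Big).
\]
\end{itemize}
The constants $c_1,c_2,c_4>0$ and $c_3,c_5\in(0,1)$ depend only on the law of $\xi_0$. The argument in \cite{M} imports a zero-free annulus from \cite{BM} and extends Yakir's theorem to general coefficients. The extension uses Jensen's formula, a two-point normal approximation, moment bounds related to the Mahler measure, the Tur\'an--Nazarov lemma and oscillatory integrals. The resulting estimate $|\nu/m-1/2|\leq m^{-1/10}$ is then applied as if it read $|\nu-m/2|\leq m^{-1/10}$. This leaves (A) unproved, and also (B) when $|r-s|<2m^{9/10}$.

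We prove (B) in full, without the anti-concentration conditions and without estimating the size of $\nu$. The sign of $G(1)G(-1)$ is $(-1)^\nu$, and it is nearly a fair coin. So $\nu$ and $r$ have different parities about half of the time. Given the bounds on $|G|$ that \cite{M} takes from \cite{BM}, the whole proof occupies about a page. We also prove those bounds directly, so that our proof of (B) quotes no theorem about random polynomials.

Assertion (A) cannot be proved, because it is false for Gaussian coefficients. We show this, and we prove (A) with the hypothesis $r=s$ replaced by $\nu=r$.

Several ingredients are borrowed. The sign rule is classical in stability tests for real polynomials. The factorization and the test vector in Section~\ref{sec:main} are versions of those in \cite{BG}, which are also used in \cite{M}. The bound on $\max|G|$ is the argument of Salem and Zygmund \cite{SZ}. For $\min|G|$ we treat arcs around roots of unity separately, as in \cite{KS}, and we estimate a characteristic function by repeated differencing, an idea used in much greater generality by Cook and Nguyen \cite{CN}.

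Section~\ref{sec:main} contains the main theorem and its proof from one lemma. Section~\ref{sec:zeros}, which that proof does not use, refutes (A) and reproves the extension of Yakir's theorem. The lemma is proved in Section~\ref{sec:modulus} from a small ball estimate established in Section~\ref{sec:smallball}.

\section{Main Results}\label{sec:main}

Our standing assumptions are the first two of the five made in \cite{M}:
\begin{itemize}
\item[($\mathcal H1$)] $\xi_0,\dots,\xi_m$ are iid real random variables.
\item[($\mathcal H2$)] $\E\xi_0=0$, $\E\xi_0^2=1$ and $\E\xi_0^4<\infty$.
\end{itemize}
The constants $c,C>0$ and those implicit in $\OO(\cdot)$ depend only on the law of $\xi_0$, and $m$ is taken large in terms of that law. We write $\mu$ for normalized Lebesgue measure on $\R/2\pi\mathbb Z$, and
\[
\|G\|_\infty:=\max_{\T}|G|,\qquad B:=m^{1/2}\log m,\qquad
\eps:=\frac1{m^2(\log m)^3},\qquad \delta:=m^{-1/10}.
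\]

We use the following classical facts.
\begin{itemize}
\item \emph{Finite sections} \cite[Chapter 1 and Corollary 6.5]{BG}. One has $\|T_n\|\to\|T\|=\|G\|_\infty$. If $T$ is invertible, then $\|T_n^{-1}\|\to\|T^{-1}\|$.
\item \emph{Bernstein's inequality.} On the closed unit disk, $|G'|\leq m\|G\|_\infty$.
\item \emph{The Berry--Esseen theorem} \cite{Be}. Let $X_j$ be independent centered vectors in $\R^d$ whose sum has invertible covariance $\Sigma$. On convex sets, the law of the sum differs from $N(0,\Sigma)$ by at most $C_d\sum_j\E|\Sigma^{-1/2}X_j|^3$. The main theorem needs only $d=1$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume $\mathcal H1$ and $\mathcal H2$. There is an event $\mathcal E$ of probability $1-\OO(1/\log m)$ on which the following hold for all $r,s\geq0$ with $r+s=m$.
\begin{itemize}
\item[(a)] $\lim_{n\to\infty}\sigma_1(T_n)=\|T\|\leq m^{1/2}\log m$.
\item[(b)] If $\nu=r$, then $T$ is invertible and
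\[
\lim_{n\to\infty}\sigma_n(T_n)=\|T^{-1}\|^{-1}\geq[m^2(\log m)^3]^{-m}.
\]
\item[(c)] If $\nu\neq r$, then
\begin{equation}\label{eq:ill}
\|T_n^{-1}\|\geq[m^3(\log m)^4]^{-m}e^{\eps n}\qquad\text{for all }n\geq1 .
\end{equation}
\end{itemize}
Moreover, for each pair $(r,s)$, including $r=s$, the bound \eqref{eq:ill} holds with probability at least $1/2-\OO(1/\log m)$.
\end{theorem}

\begin{remark}
Since $\eps\geq2\alpha_m$, the last statement contains (B), with $c_4=1$ and $c_5=1/2$. Parts (a) and (b) are the bounds of (A), with $c_1=c_2=1$. By (c), the hypothesis $\nu=r$ in (b) is necessary on $\mathcal E$.
\end{remark}

The event $\mathcal E$ comes from the next lemma, which is proved in Section~\ref{sec:modulus}.

\begin{lemma}\label{lem:modulus}
Assume $\mathcal H1$ and $\mathcal H2$. Then $1\leq\|G\|_\infty\leq B$ with probability $1-\OO(m^{-1/3})$, and
\[
\Pr\Big(\min_{\T}|G|\leq a\Big)=\OO(aB+\delta\log m)\qquad\text{uniformly for }1/m\leq a\leq1 .
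\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal E$ be the event that $1\leq\|G\|_\infty\leq B$ and $\min_\T|G|>2\eps mB$. As $\eps mB^2=1/\log m$, Lemma~\ref{lem:modulus} gives $\Pr(\mathcal E)=1-\OO(1/\log m)$. Part (a) is immediate.

On $\mathcal E$ we can write
\begin{equation}\label{eq:factor}
G(z)=\gamma\prod_{l=1}^{\nu}(z-\zeta_l)\prod_{l=1}^{m-\nu}(1-\omega_lz),
\end{equation}
where the $\zeta_l$ are the zeros of $G$ in $\D$ and the $\omega_l$ are the zeros of $G^*(z):=z^mG(1/z)$ in $\D$. Bernstein's inequality gives $\min_\T|G|\leq mB(1-|\zeta_l|)$. The same applies to $G^*$, since $|G^*|=|G|$ on $\T$. Hence
\[
|\zeta_l|\leq1-2\eps,\qquad|\omega_l|\leq1-2\eps .
\]

\emph{Part} (b). Let $U$ be the forward shift on $\ell^2$. Since $U^*U=I$, the operator $(U^*)^pU^q$ is Toeplitz with symbol $z^{p-q}$. So when $\nu=r$,
\[
T=\gamma\prod_{l=1}^{s}(I-\omega_lU^*)\prod_{l=1}^{r}(I-\zeta_lU).
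\]
Each of the $m$ factors has an inverse of norm at most $1/(2\eps)$, and $1\leq\|G\|_\infty\leq2^m|\gamma|$. Thus $\|T^{-1}\|\leq\eps^{-m}$, which proves (b).

\emph{Part} (c). Transposing $T_n$ replaces $(G,r,\nu)$ by $(G^*,m-r,m-\nu)$, so we may assume $\nu>r$. Put $R(z):=\prod_{l=1}^{r+1}(z-\zeta_l)$ and
\[
u_k:=\frac1{2\pi i}\oint_{|z|=1-\eps}\frac{z^{k+r}}{R(z)}\dd z,\qquad k\geq-r .
\]
Expansion at infinity shows that $u_k=0$ for $k<0$ and that $u_0=1$. On the contour $|R|\geq\eps^{r+1}\geq\eps^m$, so $|u_k|\leq\eps^{-m}e^{-\eps k}$. Because $R$ divides $G$, the vector $u=(u_k)_{k\geq0}$ satisfies
\[
(Tu)_j=\sum_{l=0}^m\xi_lu_{j+l-r}=\frac1{2\pi i}\oint_{|z|=1-\eps} z^j\frac{G(z)}{R(z)}\dd z=0,\qquad j\geq0 .
\]
The first $n$ of these equations involve only $u_0,\dots,u_{n+s-1}$. Therefore $v:=(u_0,\dots,u_{n-1})$ has $\|v\|_2\geq1$ and
\[
\|T_nv\|_2\leq\|T\|\,\|(u_n,\dots,u_{n+s-1})\|_2\leq(m\log m)\,\eps^{-m}e^{-\eps n}.
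\]
This implies \eqref{eq:ill}.

\emph{The probability of} \eqref{eq:ill}. By \eqref{eq:factor},
\[
G(1)G(-1)=(-1)^\nu\gamma^2\prod_l(1-\zeta_l^2)\prod_l(1-\omega_l^2).
\]
Nonreal zeros come in conjugate pairs, so $\gamma$ is real and both products are positive. On $\mathcal E$, the sign of $G(1)G(-1)$ is thus $(-1)^\nu$. On the other hand,
\[
G(1)G(-1)=X^2-Y^2,\qquad X:=\sum_{j\text{ even}}\xi_j,\quad Y:=\sum_{j\text{ odd}}\xi_j .
\]
The sums $X$ and $Y$ are independent, and their lengths differ by at most one. By Berry--Esseen their distribution functions differ by $\OO(m^{-1/2})$. Replacing $X$ by an independent copy of $Y$, we see that each sign of $X^2-Y^2$ has probability at most $1/2+\OO(m^{-1/2})$. Hence
\[
\Pr(\mathcal E\cap\{\nu=r\})\leq\tfrac12+\OO(m^{-1/2}),
\]
and (c) completes the proof.
\end{proof}

Theorem~\ref{thm:main} already shows that a symmetric band does not give a bounded condition number with high probability, for any admissible law. The next section raises the probability of \eqref{eq:ill} to $1-\mathrm o(1)$ in two cases: for Gaussian coefficients and all $r,s$, and for all admissible laws when $|r-s|\geq2m^{9/10}$. We expect the same in the remaining cases, but we do not prove it, and (B) does not require it.

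\section{Counting the zeros inside the unit circle}\label{sec:zeros}

We first show that (A) fails.

\begin{theorem}\label{thm:gauss}
If the $\xi_j$ are iid standard Gaussian, then $\max_k\Pr(\nu=k)\to0$ as $m\to\infty$. Consequently \eqref{eq:ill} holds with probability $1-\mathrm o(1)$, uniformly in $r$.
\end{theorem}

In particular, for $r=s\to\infty$ the probability that $\lim_n\sigma_n(T_n)>0$ tends to zero, whereas (A) requires its lower limit to be at least $1-c_3>0$. The Gaussian law satisfies all five assumptions of \cite{M}, as is noted there. So (A) is false for every choice of its constants.

The first statement of Theorem~\ref{thm:gauss} also follows from Kawada's central limit theorem \cite[Theorem 1.4]{K}. We give a short derivation by a perturbation argument in the manner of Chatterjee \cite{C}. It uses the following consequence of the Poisson limit theorem of Michelen and Sahasrabudhe \cite{MS}, which is also proved in \cite[Theorems 1.1 and 1.2]{CNYZ}. For Gaussian coefficients and every fixed bounded interval $J$,
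\begin{equation}\label{eq:poisson}
\Pr\big(G\text{ has no zero }z\text{ with }m^2(|z|-1)\in J\big)\longrightarrow e^{-|J|/12}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Fix an integer $L\geq2$. For $1\leq l\leq L$ let $N_l$ count the zeros of $G$ in $|z|<\rho_l:=1+lL/m^2$. Then $N_l$ is the value of $\nu$ for the polynomial $G(\rho_lz)$, whose coefficients are independent with laws $N(0,\rho_l^{2j})$. Their relative entropy with respect to the original coefficients is
\[
\frac12\sum_{j=0}^m\big(\rho_l^{2j}-1-\log\rho_l^{2j}\big)=\OO_L(1/m).
\]
By Pinsker's inequality, $\Pr(N_l=k)=\Pr(\nu=k)+\mathrm o(1)$, uniformly in $k$.

By \eqref{eq:poisson}, we have $N_1<\dots<N_L$ outside an event of probability at most $Le^{-L/12}+\mathrm o(1)$. When these inequalities hold, at most one $N_l$ equals $k$. Averaging over $l$ gives
\[
\limsup_{m\to\infty}\,\max_k\Pr(\nu=k)\leq\frac1L+Le^{-L/12}.
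\]
Now let $L\to\infty$. The second statement follows from Theorem~\ref{thm:main}(c).
\end{proof}

Next we recover \cite[Theorem 3.1]{M} under fewer assumptions. We follow Yakir's scheme \cite{Y}, but Lemma~\ref{lem:modulus} lets us truncate the logarithm, so no integrability estimates are needed. A bound on the minimum modulus is used in a similar way in \cite[Section 6]{MY}.

\begin{theorem}\label{thm:half}
Assume $\mathcal H1$ and $\mathcal H2$. Then
\[
\Pr\Big(\Big|\frac\nu m-\frac12\Big|\geq m^{-1/10}\Big)=\OO\Big(\frac{(\log m)^2}{m^{1/10}}\Big).
\]
Consequently, if $|r-s|\geq2m^{9/10}$, then \eqref{eq:ill} holds with probability $1-\OO(1/\log m)$.
\end{theorem}

\begin{proof}
For $|t|\leq1/m$ and $x>0$ put
\[
V(t):=\sum_{j=0}^me^{2jt},\qquad g_t(\theta):=\frac{G(e^{t+i\theta})}{\sqrt{V(t)}},\qquad
D_t(x):=\mu\{|g_t|^2\leq x\}-(1-e^{-x}).
\]
With $\Gamma(\psi):=V(t)^{-1}\sum_{j=0}^me^{2jt+ij\psi}$ we have $\E g_t(\theta)\overline{g_t(\phi)}=\Gamma(\theta-\phi)$ and $\E g_t(\theta)g_t(\phi)=\Gamma(\theta+\phi)$. So the vector $(g_t(\theta),g_t(\phi))\in\R^4$ has covariance $\frac12I+\OO(\Delta)$, where
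\[
\Delta:=|\Gamma(2\theta)|+|\Gamma(2\phi)|+|\Gamma(\theta+\phi)|+|\Gamma(\theta-\phi)| .
\]
The centered Gaussian law with this covariance is within $\OO(\Delta)$ of $N(0,\frac12I)$ in total variation. Hence, for $x,y\in(0,\infty]$,
\[
\Pr\big(|g_t(\theta)|^2\leq x,\ |g_t(\phi)|^2\leq y\big)=(1-e^{-x})(1-e^{-y})+\OO(m^{-1/2}+\Delta);
\]
this follows from Berry--Esseen if $\Delta$ is below a small constant, and is trivial otherwise. Parseval's identity gives $\int|\Gamma|^2\dd\mu=\OO(1/m)$, so the mean of $\Delta$ over $(\theta,\phi)$ is $\OO(m^{-1/2})$. Expanding the square, we obtain $\E D_t(x)^2=\OO(m^{-1/2})$, uniformly in $t$ and $x$.

Let $\Lambda(t)$ be the $\mu$-integral of $\log|g_t|^2$ truncated at the levels $\pm4\log m$. Then
\[
\Lambda(t)-\Lambda(0)=\int_{m^{-4}}^{m^4}\big(D_0(x)-D_t(x)\big)\frac{\dd x}x ,
\]
and Minkowski's inequality yields
\begin{equation}\label{eq:L2}
\E\big(\Lambda(t)-\Lambda(0)\big)^2=\OO\big(m^{-1/2}(\log m)^2\big).
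\end{equation}

By Lemma~\ref{lem:modulus}, after discarding an event of probability $\OO(\delta\log m)$ we have $1/m<|G|\leq B$ on $\T$. Then $|g_0|^2\geq m^{-4}$, and $|g_t|^2\leq e^2B^2\leq m^4$ by the maximum principle for $G$ and $G^*$. So $\int\log|g_t|^2\dd\mu\leq\Lambda(t)$, with equality at $t=0$. Pairing $j$ with $m-j$ gives $V(t)/V(0)\leq e^{mt}\cosh(mt)$. For either sign of $t$, Jensen's formula now shows that
\[
2\nu t\leq\int\log\frac{|G(e^{t+i\theta})|^2}{|G(e^{i\theta})|^2}\dd\mu(\theta)
\leq mt+\frac{m^2t^2}2+\Lambda(t)-\Lambda(0).
\]
If $|\nu/m-1/2|\geq\delta$, this forces $\Lambda(t)-\Lambda(0)\geq\delta^2$ for one of $t=\pm\delta/m$. By \eqref{eq:L2}, that has probability $\OO(\delta^{-4}m^{-1/2}(\log m)^2)$, which is the stated bound. The last statement follows from Theorem~\ref{thm:main}(c), since $|r-m/2|=|r-s|/2$.
\end{proof}

\section{Bounding the modulus on the unit circle}\label{sec:modulus}

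Fix $Q:=2^{13}$, and let $\mathcal M$ be the set of angles within $\delta/m$ of some $2\pi p/q$, with integers $p$ and $1\leq q\leq Q$. Thus $\mathcal M$ consists of a bounded number of short arcs. Lemma~\ref{lem:smallball} below controls $G$ at all other angles.

\begin{proof}[Proof of Lemma \ref{lem:modulus}]
\emph{The maximum.} By Berry--Esseen, $|G(1)|\geq1$ with probability $1-\OO(m^{-1/2})$. For the upper bound, replace each $\xi_j$ by $\xi_j\mathbf 1_{\{|\xi_j|\leq m^{1/3}\}}$, and call the new polynomial $\widetilde G$. The fourth moment gives $\Pr(\widetilde G\neq G)=\OO(m^{-1/3})$ and $\E\widetilde G(z)=\OO(1)$ on $\T$. Bernstein's tail bound for sums of bounded independent variables, applied to real and imaginary parts, gives
\[
\Pr\big(|\widetilde G(z)|>B/2\big)\leq4\exp\Big(-\frac{cB^2}{m+m^{1/3}B}\Big)=\OO(m^{-2}),\qquad z\in\T .
\]
Every point of $\T$ is within $1/(2m)$ of a $7m$-th root of unity. Since $|G'|\leq m\|G\|_\infty$, the maximum of $|G|$ over these roots is at least $\|G\|_\infty/2$. A union bound proves the first claim.

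\emph{The minimum.} Suppose that $\|G\|_\infty\leq B$ and $|G(e^{i\theta_0})|\leq a$. Then $|G'|\leq mB$, so $|G(e^{i\theta})|\leq2a$ on the arc $|\theta-\theta_0|\leq a/(mB)$.

If this arc meets $\mathcal M$, then $|G(z)|\leq2a+\delta B\leq2\delta B$ at a root of unity $z$ of order at most $Q$. There are at most $Q^2$ such roots, and at each of them $\Re G(z)$ has variance at least $m/Q$. By Berry--Esseen, this case has probability $\OO(\delta\log m)$.

Otherwise the set $\{\theta\notin\mathcal M:|G(e^{i\theta})|\leq2a\}$ has $\mu$-measure at least $a/(\pi mB)$. By Lemma~\ref{lem:smallball}, its expected measure is $\OO(a^2/m)$. By Markov's inequality, this case has probability $\OO(aB)$.
\end{proof}

\section{Small ball probability}\label{sec:smallball}

We use Esseen's inequality in the plane \cite[Lemma 7.17]{TV}: for every complex random variable $Z$ and every $a>0$,
\begin{equation}\label{eq:esseen}
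\Pr(|Z|\leq a)\leq Ca^2\int_{|w|\leq1/a}\big|\E e^{i\Re(wZ)}\big|\dd A(w),
\end{equation}
where $A$ is area measure and $C$ is absolute.

\begin{lemma}\label{lem:smallball}
Assume $\mathcal H1$ and $\mathcal H2$. Uniformly for $a\geq1/m$,
\[
\int_{\theta\notin\mathcal M}\Pr\big(|G(e^{i\theta})|\leq a\big)\dd\mu(\theta)=\OO(a^2/m).
\]
\end{lemma}

\begin{proof}
Let $\eta:=(\xi_0-\xi_1)/2$, and fix $K\geq1$ with $\Pr(1/K\leq|\eta|\leq K)>0$. Fix $\theta\notin\mathcal M$ and put
\[
z:=e^{i\theta},\qquad\lambda:=\min\{1,m|\sin\theta|\},\qquad S_l(w):=\sum_{j=0}^l\sin^2\big(\Re(wz^j)\big).
\]
Since $\mathcal M$ contains the arcs around $0$ and $\pi$, we have $\lambda\geq\delta/2$. We claim that
\begin{equation}\label{eq:claim}
S_m(w)\geq c\min\{m\lambda^2|w|^2,\ m^{1/5}\}\qquad\text{for }w\in\C,\ |w|\leq Km .
\end{equation}

\emph{Small $w$.} Let $|w|\leq1$ and $m/2\leq l\leq m$. Write $L:=l+1$ and $F:=|\sum_{j=0}^lz^{2j}|$. Then
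\begin{equation}\label{eq:small}
S_l(w)\geq\frac12\sum_{j=0}^l\big(\Re(wz^j)\big)^2\geq\frac{|w|^2}4(L-F)\geq cm\lambda^2|w|^2 .
\end{equation}
If $L|\sin\theta|\geq2$, the last inequality follows from $F\leq1/|\sin\theta|$. Otherwise $\theta$ is within $\pi/L$ of $\pi\mathbb Z$, and it follows from
\[
2L(L-F)\geq L^2-F^2=2\sum_{j,k=0}^l\sin^2((j-k)\theta)\geq cL^4\sin^2\theta,
\]
where we kept the terms with $|j-k|\leq L/2$.

\emph{Large $w$.} We reduce to the previous case by taking differences. Since $\sin^2(x-y)\leq2\sin^2x+2\sin^2y$,
\begin{equation}\label{eq:diff}
S_{l-h}\big((z^h-1)w\big)\leq4S_l(w),\qquad1\leq h\leq l .
\end{equation}
By Dirichlet's approximation theorem there are integers $p$ and $1\leq q\leq Q$ such that $\beta:=|q\theta-2\pi p|\leq2\pi/Q$. As $\theta\notin\mathcal M$, we also have $\beta\geq q\delta/m$. Take $h:=q\lceil\delta^2/\beta\rceil$, so that $h\leq Q+\delta m$. The distance from $h\theta$ to $2\pi\mathbb Z$ lies between $\delta^2$ and $\delta^2+2\pi/Q$, and hence
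\[
\delta^2/2\leq b:=|z^h-1|\leq2^{-10}.
\]
Given $1<|w|\leq Km$, let $k$ be the least integer with $b^k|w|\leq1$. Then $b^k|w|>b$ and $2^{10(k-1)}<Km$. The second inequality gives $4^k=\OO(m^{1/5})$ and $kh\leq m/2$. Applying \eqref{eq:diff} $k$ times and then \eqref{eq:small}, we get
\[
S_m(w)\geq4^{-k}S_{m-kh}\big((z^h-1)^kw\big)\geq cm^{4/5}\lambda^2b^2\geq cm^{4/5}\delta^6=cm^{1/5}.
\]
This proves \eqref{eq:claim}.

\emph{Conclusion.} For real $x$ we have $|\E e^{ix\xi_0}|^2=1-2\E\sin^2(x\eta)\leq\exp(-2\E\sin^2(x\eta))$. By independence and \eqref{eq:claim}, it follows that for $|w|\leq m$,
\[
\big|\E e^{i\Re(wG(z))}\big|\leq\exp\big(-\E S_m(\eta w)\big)\leq e^{-cm\lambda^2|w|^2}+e^{-cm^{1/5}} .
\]
Since $1/a\leq m$, inequality \eqref{eq:esseen} gives
\[
\Pr(|G(z)|\leq a)\leq Ca^2\Big(\frac1{m\lambda^2}+m^2e^{-cm^{1/5}}\Big)=\OO\Big(\frac{a^2}{m\lambda^2}\Big).
\]
Finally, $\int_{\theta\notin\mathcal M}\lambda^{-2}\dd\mu\leq1+C\int_{\delta/m}^{\infty}(mx)^{-2}\dd x=\OO(1)$.
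\end{proof}

\end{document}
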